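# When Does Aggregation Pay for Itself? The Query Complexity of Clipping in Private Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AggZO fine-tunes a model privately from forward passes alone. It queries each record along $K$ random directions and clips the $K$ loss differences jointly. The method was designed to reduce clipping bias at the price of extra computation. We ask whether it can also reduce the total computation, and how little computation is possible.

We show that clipping along shared directions creates a variance that survives full batches, even when there is no bias. We then determine its cost for problems of effective rank $r$ on which first-order clipping works well. To reach excess loss $\alpha$, DPZero needs $\Omega(r/\alpha)$ directions. DP-AggZO needs only $\tilde O(r+1/\alpha)$, which is optimal among all private zeroth-order algorithms. Without privacy, $O(r\log(1/\alpha))$ suffice.

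Counted in per-record forward passes, however, DP-AggZO is polynomially suboptimal under every tuning. Our variant, *DP-SplitZO*, uses $\tilde O(nr+1/\alpha)$ of them on $n$ records, and we prove a matching lower bound for $\alpha=O(1/n)$.

## 1 Introduction

Zeroth-order methods such as MeZO [13] fine-tune language models with roughly the memory needed for inference. Their differentially private version, *DPZero* [16, 18], clips each record's loss difference along one random direction and adds noise to the sum. Bao et al. [3] obtained much better utility with *DP-AggZO*, which uses $K$ directions per step and clips each record's $K$-dimensional vector.

A step of DP-AggZO costs as much as $K$ steps of DPZero. Without clipping, averaging $K$ directions gives no gain at a fixed query budget [11, 13]. Bao et al. accordingly present aggregation as a way to trade computation for smaller bias. The variance term in their convergence bound is proportional to $1/K$, which only offsets the cost of the step.

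This leaves two questions open. *Can aggregation lower the total number of queries, even when there is no bias to remove? And how many queries does a private zeroth-order method need to match first-order clipping?*

### 1.1 Our Contribution

We answer both questions up to logarithmic factors. We count *directions*, each of which requires perturbing the model weights, and *evaluations*, each of which queries one record along one direction.

In Section 4, we compute the variance created by clipping. It is governed by the odd moments of the gradient directions. Joint clipping divides its dominant part by $K^2$, so each direction becomes $K$ times more useful until $K$ reaches the effective rank or the batch size.

In Section 5, we reduce this variance further by computing the clipping factors of different records from different directions. In Section 6, we prove that the resulting algorithm is optimal in both cost measures.

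**Table 1.** Worst-case cost of reaching excess loss $\alpha$ on the class of Section 3, for constant privacy parameters and $\tilde\Omega(r/n^2)\le\alpha\le c/n$.

| Method | Directions | Evaluations |
|---|---|---|
| MeZO (not private) | $O(r\log\frac1\alpha)$ | $O(nr\log\frac1\alpha)$ |
| DPZero, any tuning | $\Omega(r/\alpha)$ | $\Omega(r/\alpha)$ |
| DP-AggZO, $\log\frac1\alpha\lesssim K\le r$ | $\tilde\Theta(r+\frac r{K\alpha})$ | $\Omega(r/\alpha)$ |
| DP-AggZO, best $K$ | $\tilde\Theta(r+1/\alpha)$ | $\Omega(r/\alpha)$ |
| **DP-SplitZO** | $\tilde O(r+1/\alpha)$ | $\tilde O(nr+1/\alpha)$ |
| **Every private algorithm** | $\Omega(r+1/\alpha)$ | $\Omega(nr+1/\alpha)$ |

For example, take $r=\sqrt n$ and the accuracy $\alpha=\tilde\Theta(r/n^2)$ of private gradient descent. DPZero and DP-AggZO then need $\tilde\Omega(n^2)$ evaluations, while DP-SplitZO needs $\tilde O(n^{3/2})$.

## 2 Preliminaries

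**Notations.** The dataset has records $x_1,\dots,x_n$ with differentiable losses $\mathcal L(\theta;x_i)$, $\theta\in\mathbb R^d$. The average loss is $\mathcal L$ and the excess loss is $\mathcal E=\mathcal L-\inf\mathcal L$. We write the gradient of record $i$ as $g_i=s_ie_i$, with $s_i\ge0$ and $\|e_i\|=1$. Let
$$\mathrm{clip}_\tau(g)=\min(1,\tau/\|g\|)\,g,\qquad G_\tau=\frac1n\sum_i\mathrm{clip}_\tau(g_i),\qquad \|g\|_H^2=g^\top Hg.$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets that differ by adding or removing one record. This must hold whether or not the datasets satisfy our utility assumptions.

A sequence of $T$ Gaussian releases with noise multiplier $\sigma=\sqrt T/\mu$ is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP [15].

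### 2.2 Zeroth-order Fine-tuning

As in the analysis of [3], we let the perturbation scale tend to zero, so that loss differences become directional derivatives. Let $A\in\mathbb R^{K\times d}$ have independent $\mathcal N(0,1/K)$ entries. Its rows are the rescaled directions.

A step of DP-AggZO draws a fresh $A$, a Poisson batch $\mathcal B$ of rate $q$, and $\zeta\sim\mathcal N(0,I_K)$. It then sets
$$y=\frac1b\Big(\sum_{i\in\mathcal B}\mathrm{clip}_\beta(Ag_i)+\sigma\beta\zeta\Big),\qquad \theta^+=\theta-\eta A^\top y.\tag{1}$$
Here $\beta$ is the parameter $\beta_{\rm clip}$ of [3]. We treat $b=qn$ as a public integer between $1$ and $n$. DPZero is the case $K=1$.

For a unit vector $e$, the length $\rho=\|Ae\|$ satisfies $K\rho^2\sim\chi^2_K$.

## 3 Problem Definition

We study problems on which first-order clipping succeeds. The loss is scaled so that $1$ is a good threshold, and we let $\mathcal W=[3/4,5/4]$.

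**Assumption 1 (Effective rank, as in [3, 18]).** Everywhere, $\nabla^2\mathcal L\preceq H$, where $0\preceq H\preceq lI$ and $\operatorname{tr}H\le lr$ for an integer $r\ge1$.

**Assumption 2 (First-order clipping works).** The initial point satisfies $\mathcal E(\theta_0)\le F/20$. On the set $\{\mathcal E\le F\}$, for some $0<\lambda\le l$,
$$\|\nabla\mathcal L\|^2\ge2\lambda\mathcal E,\qquad \|G_\tau-\nabla\mathcal L\|\le\tfrac12\|\nabla\mathcal L\|\quad\text{for all }\tau\in\mathcal W.$$

The first inequality is the Polyak–Łojasiewicz condition. The second bounds the first-order analogue of the relative clipping error measured in [3]. Individual gradients may be arbitrarily large, and all of them may be clipped.

**Problem.** An algorithm adaptively chooses pairs $(\theta,z)$, which we call directions. For each direction, it obtains $\langle z,\nabla\mathcal L(\theta;x_i)\rangle$ for records of its choice, at one evaluation per record. It *succeeds* if its output has excess loss at most $\alpha$ with probability at least $0.9$. We want to minimize the number $D$ of directions and the number $Q$ of evaluations. For DP-AggZO, $D=KT$ and the expected $Q$ is $bKT$.

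The *standard class* has $l=1$, $\lambda=1/4$ and $F=10^{-3}$. For lower bounds, $n\ge30$ is a multiple of $10$ and $d\ge r+C/\alpha$.

**Motivation.** Either constraint alone is cheap on this class. Private gradient descent succeeds in $O(\log(1/\alpha))$ steps once $\alpha=\tilde\Omega(r/(n\mu)^2)$. Full-batch MeZO succeeds with $O(r\log(1/\alpha))$ directions. Both are standard descent arguments, obtained from the proof of Theorem 2 by dropping the projection, or by dropping the clipping and noise. We will see that the two constraints together cost $\Omega(1/\alpha)$ directions.

## 4 Motivation and Idea

All proofs are in Appendix A.

### 4.1 Revisiting the Variance of DP-AggZO

Consider three very long gradients of equal norm at angles of $120^\circ$. They sum to zero, and so do their clipped versions at every threshold. Their projections on a direction also sum to zero. After clipping, however, each projection is typically $\pm\beta$, and three such numbers cannot cancel. DPZero therefore keeps moving at a point where both MeZO and first-order clipping are at rest.

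The following identity measures this effect.

**Lemma 1 (Clipping variance).** *Let $q=1$ and $\sigma=0$ in (1). There are functions $a_0,a_1,\dots$, depending only on $K$ and $\beta$, such that*
$$\mathbb E\|y\|^2=\sum_{k\ge0}\Big\|\frac1n\sum_ia_k(s_i)\,e_i^{\otimes(2k+1)}\Big\|^2 .\tag{2}$$
*The term $k=0$ equals $\|\mathbb EA^\top y\|^2$, and the remaining terms sum to at most $2\beta^2/K$. Moreover,*
$$a_0(s)=\mathbb E[\rho\min(s\rho,\beta)],\qquad a_1(s)=-\frac{\beta\,\mathbb E[\rho\,\mathbf 1\{s\rho>\beta\}]}{\sqrt{2(K+2)}}.$$

Along any unit vector orthogonal to the gradients, the update $A^\top y$ has variance $\mathbb E\|y\|^2/K$. Where the mean update vanishes, this is $O(\beta^2/K^2)$. The triangle attains this order through the skewness term $k=1$.

By comparison, clipping the $K$ differences separately, as in [12], averages $K$ independent copies of DPZero. On the triangle, it leaves variance $\Theta(\beta^2/K)$.

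The terms with $k\ge1$ vanish if nothing is clipped or if the gradients are symmetric about zero. Analyses that make either assumption do not see them.

### 4.2 Motivation: Tuning Does Not Remove the Variance

**Theorem 1 (Lower bound for DPZero and DP-AggZO).** *There is an absolute constant $c_0>0$ with the following property. For every $\beta>0$, the standard class contains a dataset on which $G_\tau$ is a positive multiple of $\nabla\mathcal L$ for every $\tau>0$, and on which (1) with any $K\le c_0r$ satisfies*
$$\Pr\Big[\min_{t\le T}\mathcal E(\theta_t)\le\alpha\Big]\le C\alpha\Big(1+\frac{KT}{rv}\Big),\qquad v=\frac1K+\frac{1-q}b+\frac{K\sigma^2}{b^2}.$$
*This holds even if each learning rate $\eta_t\ge0$ is chosen with knowledge of the past and of the minimizer.*

The term $1/K$ enters $v$ in the same way as the sampling term $(1-q)/b$. In this sense, clipping caps the useful batch size at $K$. In particular, full-batch DPZero obeys the same $\Omega(r/\alpha)$ bound as DPZero with a batch of one record.

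### 4.3 Idea: Splitting the Directions

We can write
$$\mathrm{clip}_\beta(Ag_i)=A\,\mathrm{clip}_{\beta/\rho_i}(g_i),\qquad\rho_i=\|Ae_i\|.$$
Thus DP-AggZO is first-order clipping with thresholds that have relative error about $K^{-1/2}$, followed by a projection. Records with similar gradients make similar errors, so the errors do not average out.

The directions play two roles here: they determine the clipping factors, and they carry the update. Only the second role requires them to be shared, so that one noise vector protects all records. We therefore compute the factors from directions that differ between groups of records.

## 5 Our Solution: DP-SplitZO

### 5.1 Algorithm

> **Algorithm 1: DP-SplitZO**
>
> **Input:** the parameters of DP-AggZO and a number of groups $m\le n$.
>
> For $t=0,\dots,T-1$:
> 1. Draw a Poisson batch $\mathcal B$. Assign each of its records an independent uniform group $j(i)\in\{1,\dots,m\}$.
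> 2. Draw independent $K\times d$ matrices $A,A_1,\dots,A_m$ as in Section 2.2.
> 3. For $i\in\mathcal B$, query $A_{j(i)}g_i$ and set $w_i=\min(1,\beta/\|A_{j(i)}g_i\|)$.
> 4. For $i\in\mathcal B$, query $Ag_i$. Set $y=\frac1b\big(\sum_{i\in\mathcal B}\mathrm{clip}_{2\beta}(w_iAg_i)+2\sigma\beta\zeta\big)$.
> 5. Set $\theta_{t+1}=\theta_t-\eta A^\top y$.
>
> **Output:** $\theta_T$.

A step uses $(m+1)K$ directions and $2K$ evaluations per sampled record. Directions are regenerated from seeds, so the memory use is of the same order as that of DP-AggZO.

**Privacy.** Conditionally on the directions and group assignments, Step 4 is the subsampled Gaussian mechanism with noise multiplier $\sigma$. Algorithm 1 therefore has the same privacy guarantee as DP-AggZO with the same $q,\sigma,T$. The clip in Step 4 is there only to enforce this guarantee. It affects a given record with probability at most $Ce^{-cK}$.

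### 5.2 Reduced Clipping Variance

In the rest of this section, $\beta=1$. We treat both algorithms together by setting
$$V=\frac1{mK}+\frac{1-q}b,\qquad\text{with }m=1\text{ for DP-AggZO}.$$

**Lemma 2 (Moments of the update).** *For both algorithms, $\mathbb EA^\top y$ is within $Ce^{-cK}$ of the convex hull of $\{G_\tau:\tau\in\mathcal W\}$, and*
$$\mathbb E\|A^\top y\|_H^2\le Cl\Big(1+\frac rK\Big)\Big(\max_{\tau\in\mathcal W}\|G_\tau\|^2+V+e^{-cK}\Big)+\frac{4lr\sigma^2}{b^2}.$$

Splitting thus divides the clipping variance by $m$ while only doubling the evaluations.

### 5.3 Analysis

**Theorem 2 (Convergence).** *Suppose Assumptions 1 and 2 hold. Let $0<\alpha\le F$, $L=\ln(100F/\alpha)$ and $\eta=2L/(\lambda T)$. Both algorithms succeed if*
$$e^{-cK}\le c\lambda\alpha,\qquad KT\ge\frac{ClL}\lambda(r+K)\Big(1+\frac V{\lambda\alpha}\Big),\qquad \alpha\ge\frac{ClLr\sigma^2}{\lambda^2b^2T}.$$

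Substituting $q=1$ and $\sigma=\sqrt T/\mu$ gives the upper bounds in Table 1.

**Corollary 1.** *On the standard class, let $CLr/(n\mu)^2\le\alpha\le F$.*

1. *For any $K\ge CL$, DP-AggZO succeeds with $D=O\big(L(r+K)(1+\frac1{K\alpha})\big)$. For $K=\lceil\max(r,CL)\rceil$, this is $\tilde O(r+1/\alpha)$.*
2. *With $K=\lceil\max(r,CL,\frac1{n\alpha})\rceil$ and $m=\lceil\frac1{K\alpha}\rceil$, DP-SplitZO succeeds in $O(L)$ steps, with $D=\tilde O(r+1/\alpha)$ and $Q=\tilde O(nr+1/\alpha)$.*

## 6 Optimality

The next theorem applies to arbitrary adaptive algorithms, whether or not they clip or add Gaussian noise. It also holds if they may query loss values at arbitrary points, with each point counted as a direction. The budgets $D$ and $Q$ must be respected on all inputs.

**Theorem 3 (Lower bounds for all algorithms).** *Suppose an algorithm succeeds on the standard class.*

1. *If it is $(\varepsilon,0.1)$-DP and $\alpha\le c_\varepsilon$, then $\min(D,Q)\ge c_\varepsilon/\alpha$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*
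2. *If $\alpha\le c$, then $D\ge r/100$. If $\alpha\le c/n$, then $Q\ge nr/100$.*

Part 1 holds already for $r=1$, where $O(\log(1/\alpha))$ directions suffice without privacy. In the hard instance, the minimizer can be found in two ways. One is to query a single special record, which privacy rules out. The other is to measure a gradient norm to precision $\sqrt\alpha$, which takes one backward pass but $\Omega(1/\alpha)$ forward passes.

Combining the two lower bounds limits what DP-AggZO can achieve.

**Corollary 2.** *Let $n^{-2}\le\alpha\le c_\varepsilon$. Suppose DP-AggZO, with any $K,T,q,\beta,\sigma$ and learning-rate schedule, is $(\varepsilon,0.1)$-DP and succeeds on the standard class. Then*
$$KT\ge\frac{c_\varepsilon}\alpha\Big(1+\frac rK\Big),\qquad bKT\ge\frac{c_\varepsilon\min(r,n)}\alpha .$$

Aggregation therefore saves up to a factor $r$ in directions. In the range of Table 1, it cannot bring the evaluations below order $r/\alpha$, whereas splitting can.

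## 7 Related Work

**DP zeroth-order methods.** The closest work is [3], which introduced joint clipping. The analysis of DPZero [18] assumes Lipschitz losses and makes clipping rare. Kornowski, Liu and Talwar [10] average many directions to reduce sensitivity, also for Lipschitz losses. DP-ZAO [19] combines joint clipping with adaptive updates. Menart and Nikolov [14] prove oracle lower bounds for private first-order optimization. To our knowledge, matching zeroth-order query bounds were not known when clipping is active.

**Clipping.** The bias of first-order clipping [1] is studied in [6, 9]. Gollapudi, Bertino and Oh [8] show that clipping a single loss difference smoothly reweights the gradient. This corresponds to $a_0$ with $K=1$. El Bakkali et al. [7] compare scalar clipping with clipping of the final batch estimate under heavy-tailed noise.

**Borrowed ideas.** For normalized vectors, the expansion behind Lemma 1 and its leading coefficient $1-\Theta(1/K)$ appear in the work of Briët, de Oliveira Filho and Vallentin [4]. A similar $O(1/K)$ loss arises in locally private mean estimation [2].

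Computing clipping factors from separate random projections is due to Bu et al. [5], who then backpropagate. Flipout [17] observed that a shared weight perturbation limits the benefit of batching, and decorrelated the perturbations across examples. Shared and independent directions are compared without clipping in [20]. DP-SplitZO decorrelates only the clipping factors, which keeps the private release $K$-dimensional. Theorem 3 uses the standard rotation-invariance argument for adaptive linear measurements.

## 8 Conclusion

Joint clipping reduces variance as well as bias, and this makes DP-AggZO optimal in the number of directions. Computing the clipping factors from separate directions also makes the number of evaluations optimal at high accuracy.

These are worst-case results, tight up to logarithmic factors for a fixed condition number. The upper bounds use directional derivatives and Assumption 2. Theorem 1 covers the iterates of (1), and we have not extended it to momentum or iterate averaging. We ran no experiments, so the size of the skewness term in language-model fine-tuning remains to be measured.

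## A Appendix

### A.1 Additional Background

We use the following standard facts about $\rho$:

- $\mathbb E\rho^2=1$ and $\mathbb E(\rho^2-1)^2=2/K$.
- $\mathbb E(\rho-1)^4\le C/K^2$ and $\mathbb E\rho^8\le C$.
- $\Pr[|\rho-1|>1/5]\le2e^{-cK}$.
- $\mathbb E\rho\ge1/\sqrt3$, by Hölder's inequality and $\mathbb E\rho^4\le3$.

For a unit vector $e$, we have $A^\top Ae=\rho^2e+\rho K^{-1/2}\xi$, where $\xi$ is standard Gaussian on $e^\perp$ and independent of $\rho$. Let $f$ be a scalar function of $\rho$ and of randomness independent of $A$. Then
$$\mathbb E[fA^\top Ae]=\mathbb E[f\rho^2]\,e,\qquad \mathbb E\|fA^\top Ae\|_H^2\le l\,\mathbb E\Big[f^2\rho^2\Big(\rho^2+\frac rK\Big)\Big].\tag{3}$$

The Paley–Zygmund inequality states that $\Pr[Z\ge t\,\mathbb EZ]\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ and $t\in[0,1]$.

### A.2 Analyses

**Proof of Lemma 1.** Let $\xi$ be standard Gaussian in $\mathbb R^K$. The square-integrable fields of the form $\xi f(\|\xi\|)$ have an orthonormal basis $P_k(\xi)\propto\xi\,L_k^{(K/2)}(\|\xi\|^2/2)$, where $L_k^{(K/2)}$ are the Laguerre polynomials. We take
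$$P_0=\frac\xi{\sqrt K},\qquad P_1=\frac{\xi\,(\|\xi\|^2-K-2)}{\sqrt{2K(K+2)}}.$$
The coordinates of $P_k$ lie in the Hermite space of degree $2k+1$. For $\xi_i=\sqrt KAe_i$, Mehler's formula therefore gives
$$\mathbb E\langle P_k(\xi_i),P_{k'}(\xi_j)\rangle=\mathbf 1\{k=k'\}\,\langle e_i,e_j\rangle^{2k+1}.$$
Expanding $\mathrm{clip}_\beta(s\xi/\sqrt K)=\sum_ka_k(s)P_k(\xi)$ yields (2) and the formula for $a_0$. By (3), $\mathbb EA^\top y=\frac1n\sum_ia_0(s_i)e_i$.

Next,
$$\|\mathrm{clip}_\beta(sAe)-\min(s,\beta)Ae\|=\rho\,|\min(s,\beta/\rho)-\min(s,\beta)|\le\beta|1-\rho|.\tag{4}$$
The subtracted field is a multiple of $P_0$. Hence $\sum_{k\ge1}a_k(s)^2\le\beta^2\mathbb E(1-\rho)^2\le2\beta^2/K$. The triangle inequality extends this bound to the average over records.

Finally, let $\psi(x)=x\min(x,\beta)$. Integration by parts against the density of $\rho$ gives $\mathbb E[\psi(s\rho)K(\rho^2-1)]=\mathbb E[s\rho\,\psi'(s\rho)]$. Therefore
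$$s\sqrt{2(K+2)}\,a_1(s)=\mathbb E[s\rho\,\psi'(s\rho)-2\psi(s\rho)]=-s\beta\,\mathbb E[\rho\,\mathbf 1\{s\rho>\beta\}].\qquad\square$$

**Proof of Theorem 1.**

*The instance.* Use coordinates $u\in\mathbb R^r$, $w_0\in\mathbb R$ and $w\in\mathbb R^2$. Let $f_1,f_2,f_3\in\mathbb R^2$ be unit vectors summing to zero, and let $M\ge4\beta$. Take five equal groups of records with losses
$$\tfrac12\|u\|^2+\tfrac12w_0,\qquad\tfrac12\|u\|^2-\tfrac12w_0,\qquad M\langle f_j,w\rangle\quad(j=1,2,3).$$
Start from $\|u_0\|=0.01$. Then $\mathcal E=\|u\|^2/5$ and
$$G_\tau=\tfrac25\min(1,\tau/s)\,(u,0,0),\qquad s=\sqrt{\|u\|^2+1/4}.$$
On $\{\mathcal E\le F\}$ we have $s<3/4$, so $G_\tau=\nabla\mathcal L$ for $\tau\in\mathcal W$. The instance is thus in the standard class. Everywhere, $\|G_\tau\|\le\tau\|u\|$.

Let $\kappa=K/(r-3)$. Choosing $c_0$ small makes $\kappa\le2K/r$ as small as needed. We prove that for every $u\ne0$ and $\eta\ge0$,
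$$\mathbb E\|u^+\|^{-2}\le\|u\|^{-2}+C\kappa/v.\tag{5}$$
Then $\|u_t\|^{-2}+C\kappa(T-t)/v$ is a nonnegative supermartingale. Its maximal inequality at level $1/(5\alpha)$ gives the theorem.

*Step 1: the size of $y$.* We claim that if $\|u\|^2\le v$, then
$$\mathbb E\|y\|^2\ge c\beta^2v,\qquad\mathbb E\|y\|^4\le C\beta^4v^2.\tag{6}$$
Write $y=y_1+y_2+y_3$, where $y_1$ is the full-batch average, $y_2$ is the sampling fluctuation, and $y_3$ is the privacy noise. These are orthogonal in $L^2$. Note that $\mathbb E[\rho\,\mathbf 1\{M\rho>\beta\}]\ge\mathbb E\rho-1/4\ge1/4$.

- For $y_1$, keep only the entries of the $k=1$ tensor in (2) that lie in the $w$-plane. Since $\|\sum_jf_j^{\otimes3}\|^2=9/4$, we get $\mathbb E\|y_1\|^2\ge\frac9{100}a_1(M)^2\ge c\beta^2/K$. By (4), $\|y_1\|\le\|AG_\beta\|+\frac\beta n\sum_i|1-\rho_i|$. Hence $\mathbb E\|y_1\|^4\le C\beta^4(\|u\|^2+1/K)^2$.
- Given $A$, $y_2$ is a sum of independent centered vectors of norm at most $\beta/b$. Their total variance is at most $S=\beta^2(1-q)/b$, so $\mathbb E\|y_2\|^4\le3S^2+S\beta^2/b^2\le5S^2$. The last step uses that either $q=1$ or $(1-q)b\ge1/2$. Each linear record has $\mathbb E\|\mathrm{clip}_\beta(Ag_i)\|^2\ge a_0(M)^2\ge\beta^2/16$, so $\mathbb E\|y_2\|^2\ge cS$.
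- The vector $y_3$ is Gaussian, with $\mathbb E\|y_3\|^2=K\sigma^2\beta^2/b^2$.

Together these prove (6).

*Step 2: reduction to two scalars.* Let $\hat u=u/\|u\|$, and define
$$\rho=\|A\hat u\|,\qquad X=\langle A\hat u,y\rangle,\qquad Y^2=\|y\|^2/\kappa,\qquad\gamma=\eta/\|u\|.$$
By (3), $\mathbb EX\le\mathbb E[\rho^2\|G_{\beta/\rho}\|]\le\beta\|u\|$.

The vector $y$ is independent of the action of $A$ on the $r-1$ dimensions of the $u$-space orthogonal to $\hat u$. Therefore
$$\|u^+\|^2/\|u\|^2=(1-\gamma X)^2+\gamma^2\|y\|^2Z/K,$$
where $Z\sim\chi^2_{r-1}$ is independent of $(X,y)$. The reciprocal is concave in $1/Z$, and $\mathbb E[1/Z]=1/(r-3)$. Jensen's inequality gives
$$\mathbb E\frac{\|u\|^2}{\|u^+\|^2}\le\mathbb ER,\qquad R=\frac1{(1-\gamma X)^2+\gamma^2Y^2}.$$
It remains to show that $\mathbb ER\le1+C\kappa\|u\|^2/v$.

We have $X^2\le\kappa\rho^2Y^2$, so maximizing $R$ over $\gamma$ yields
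$$R\le1+\kappa\rho^2.\tag{7}$$
This settles the case $\|u\|^2>v$.

Now assume $\|u\|^2\le v$. By (6), Paley–Zygmund and Cauchy–Schwarz, there is an absolute $c_1>0$ such that, with $\nu=c_1\beta^2v/\kappa$,
$$\Pr[Y^2\ge\nu]\ge c_1,\qquad\mathbb E[(1+\rho^2)X^2]\le C\beta^2v\le C\kappa\nu.\tag{8}$$
Write $p=\gamma X$ and $\omega=\gamma^2Y^2$.

*Step 3: large steps, $\gamma^2\nu>1$.* With probability at least $c_1-16\kappa$, both $\omega>1$ and $\kappa\rho^2\le1/16$. On this event $|p|\le\sqrt\omega/4$, so $1/R\ge1-\sqrt\omega/2+\omega\ge3/2$. Using (7) elsewhere, we get
$$\mathbb ER\le1+\kappa-(c_1-16\kappa)/3\le1$$
for small $\kappa$.

*Step 4: small steps, $\gamma^2\nu\le1$.* We use the pointwise bound
$$R\le1+2p+(8+4\kappa\rho^2)p^2-\tfrac18\min(\omega,1).$$
For $|p|\le1/2$, it follows from $(1-p)^{-2}\le1+2p+8p^2$ and $(1-p)^{-2}-R\ge\min(\omega,1)/8$. For $|p|>1/2$, it follows from (7), because $2p+8p^2\ge1$ and $4p^2\ge1$.

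Taking expectations and applying (8) with $\kappa$ small,
$$\mathbb ER\le1+2\gamma\beta\|u\|-\frac{c_1}{16}\gamma^2\nu\le1+\frac{16\beta^2\|u\|^2}{c_1\nu}\le1+\frac{C\kappa\|u\|^2}v.$$
This proves (5). $\square$

**Proof of Lemma 2.** In both algorithms, record $i$ contributes $\min(s_i,\tau_i)Ae_i$. For DP-AggZO, $\tau_i=1/\rho_i$. For DP-SplitZO, $\tau_i=\min(1/\rho_i',2/\rho_i)$, where $\rho_i'=\|A_{j(i)}e_i\|$.

The law of $(\rho_i,\tau_i)$ does not depend on $i$. We always have $\rho_i\tau_i\le2$, and $\tau_i\in\mathcal W$ except with probability $Ce^{-cK}$.

*Mean.* By (3), $\mathbb EA^\top y=\mathbb E[\rho_1^2G_{\tau_1}]$. The map $\tau\mapsto G_\tau$ is $1$-Lipschitz. By Cauchy–Schwarz, projecting $\tau_1$ onto $\mathcal W$ changes the expectation by at most $Ce^{-cK}$. The result lies in the convex hull because $\mathbb E\rho_1^2=1$.

*Noise and sampling.* The privacy noise adds at most $4lr\sigma^2/b^2$ to the second moment. By (3), sampling adds
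$$\frac{q(1-q)}{b^2}\sum_i\mathbb E\|\min(s_i,\tau_i)A^\top Ae_i\|_H^2\le4l\Big(1+\frac rK\Big)\frac{1-q}b.$$
It remains to bound $U=\frac1n\sum_i\min(s_i,\tau_i)A^\top Ae_i$. We use that, by (3), any $g$ independent of $A$ satisfies
$$\mathbb E\|A^\top Ag\|_H^2\le3l(1+r/K)\,\mathbb E\|g\|^2.\tag{9}$$

*DP-AggZO.* By (3), (4) and the triangle inequality in $L^2$,
$$\mathbb E\|U-A^\top AG_1\|_H^2\le l\,\mathbb E\Big[(1-\rho)^2\Big(\rho^2+\frac rK\Big)\Big]\le\frac{2l}K\Big(1+\frac rK\Big).$$
Applying (9) with $g=G_1$ finishes this case.

*DP-SplitZO.* Let $\tau_i'$ be the projection of $1/\rho_i'$ onto $\mathcal W$, and let $g=\frac1n\sum_i\min(s_i,\tau_i')e_i$. This vector is independent of $A$.

We have $\tau_i=\tau_i'$ whenever $\rho_i$ and $\rho_i'$ are both within $1/5$ of $1$. In all cases, $\rho_i|\tau_i-\tau_i'|\le2(1+\rho_i)$. Hence (3), Cauchy–Schwarz and the triangle inequality give
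$$\mathbb E\|U-A^\top Ag\|_H^2\le Cl(1+r/K)e^{-cK}.$$

Next, $\|\mathbb Eg\|=\|\mathbb EG_{\tau_1'}\|\le\max_{\tau\in\mathcal W}\|G_\tau\|$. Given the groups, each summand of $g$ has a mean that does not depend on the assignment. Its variance is at most $\mathbb E(\tau_i'-1)^2\le C/K$. Summands in different groups are independent, and two records share a group with probability $1/m$. Thus
$$\mathbb E\|g-\mathbb Eg\|^2\le\Big(\frac1n+\frac1m\Big)\frac CK\le\frac{2C}{mK}.$$
Applying (9) completes the proof. $\square$

**Proof of Theorem 2.** Suppose $\mathcal E(\theta)\le F$. Assumption 2 gives $\|G_\tau\|\le\frac32\|\nabla\mathcal L\|$ for $\tau\in\mathcal W$. Together with Lemma 2, it also gives
$$\langle\nabla\mathcal L,\mathbb EA^\top y\rangle\ge\tfrac12\|\nabla\mathcal L\|^2-Ce^{-cK}\|\nabla\mathcal L\|\ge\tfrac38\|\nabla\mathcal L\|^2-Ce^{-cK}.$$
The second hypothesis makes $\eta l(1+r/K)$ a sufficiently small constant. Taylor's theorem and Lemma 2 then yield
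$$\mathbb E\,\mathcal E(\theta^+)\le\mathcal E(\theta)-\frac\eta4\|\nabla\mathcal L\|^2+\eta\Xi\le\Big(1-\frac{\eta\lambda}2\Big)\mathcal E(\theta)+\eta\Xi,\tag{10}$$
where
$$\Xi=C\Big(e^{-cK}+\eta l\Big(1+\frac rK\Big)V+\frac{\eta lr\sigma^2}{b^2}\Big).$$
The three hypotheses ensure that $\Xi\le\lambda\alpha/300$.

Stop the process when it first leaves $\{\mathcal E\le F\}$. By (10) and Markov's inequality, this happens by time $T$ with probability at most
$$\frac{\mathcal E(\theta_0)+\eta T\Xi}F\le\frac1{20}+\frac{L\alpha}{150F}\le\frac1{20}+\frac1{30},$$
where we used $L\alpha/F\le\ln100$. Iterating (10) on the event of no exit gives
$$\mathbb E[\mathcal E(\theta_T)\mathbf 1\{\text{no exit}\}]\le e^{-L}F+\frac{2\Xi}\lambda\le\frac\alpha{100}+\frac\alpha{150}.$$
The failure probability is therefore at most $\frac1{20}+\frac1{30}+\frac1{100}+\frac1{150}=\frac1{10}$. $\square$

**Proof of Theorem 3, Part 1.**

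*The instance.* Use coordinates $u,w_0\in\mathbb R$ and $w\in\mathbb R^{d-2}$, and start at the origin. For $h\in\mathbb R^{d-2}$, let $\mathcal D_h^-$ contain $\lfloor(n-2)/6\rfloor$ copies of each of the six losses
$$u^2\pm2w_0,\qquad 2u\pm2\langle h,w\rangle,\qquad-2u\pm2w_0.$$
Add one record with loss $-nu$, and pad with zero losses to reach $n-1$ records. Let $p=2\lfloor(n-2)/6\rfloor/n\in[1/4,1/3]$ and $\varphi(u)=u/\sqrt{1+u^2}$.

When $|\|h\|-1|\le0.02$, define $u^*$ by
$$\varphi(u^*)=2^{-1/2}-(1+\|h\|^2)^{-1/2}.$$
Then $|u^*|\le0.01$. Let $\mathcal D_h$ be $\mathcal D_h^-$ plus one special record with loss
$$nu+pn\big(\tfrac12(u-u^*)^2-u^2\big).$$
The average loss of $\mathcal D_h$ is $\frac p2(u-u^*)^2$.

On $\{\mathcal E\le F\}$ we have $|u|\le0.1$, and every record other than the padding has gradient norm at least $2$. For $\tau\in\mathcal W$, the clipped gradients of the two single records cancel, as do all the $\pm$ components. Hence $G_\tau$ lies on the $u$-axis, with coordinate $\tau p(\varphi(u)-\varphi(u^*))$. Since $0.98\le\varphi'\le1$ on $[-0.1,0.1]$, the dataset $\mathcal D_h$ is in the standard class.

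The map $\|h\|\mapsto u^*$ has derivative bounded below on $[0.98,1.02]$. An output with excess loss at most $\alpha$ therefore yields an estimate $\hat s$ with $|\hat s-\|h\||\le\gamma/4$, where $\gamma=C\sqrt\alpha$.

*Using privacy.* The estimate is accurate with probability at least $0.9$ on $\mathcal D_h$. It is therefore accurate with probability at least $0.8e^{-\varepsilon}$ on $\mathcal D_h^-$.

Set $p_0=e^{-\varepsilon}/2$, $J=\lceil2/p_0\rceil$ and $s_j=1+j\gamma$ for $0\le j\le J$. Take $c_\varepsilon$ small enough that $J\gamma\le0.01$. Let $\mathbb P_j$ be the law of $\hat s$ on input $\mathcal D_h^-$ when $h\sim\mathcal N(0,\frac{s_j^2}{d-2}I)$.

As $d\ge C/\alpha$, Chebyshev's inequality gives $|\|h\|-s_j|<\gamma/4$ with probability at least $0.9$. Thus $\mathbb P_j$ gives mass at least $p_0$ to the interval $(s_j-\gamma/2,s_j+\gamma/2)$. These intervals are disjoint, so one with $j\ge1$ has $\mathbb P_0$-mass at most $p_0/2$. For this $j$, Pinsker's inequality gives
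$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge p_0^2/2.$$

*Counting queries.* On $\mathcal D_h^-$, all evaluations along one direction, or at one point, together reveal a single linear functional of $h$. The algorithm thus sees at most $N=\min(D,Q)$ functionals. We may assume $N\le d-2$, since otherwise the claim already holds.

After Gram–Schmidt, the answers are independent $\mathcal N(0,\frac{s_j^2}{d-2})$ variables, however the queries are adapted. By data processing,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le N\Big(\frac{s_j^2-1}2-\ln s_j\Big)\le N(J\gamma)^2.$$
Hence $N\ge ce^{-4\varepsilon}/\alpha$. $\square$

**Proof of Theorem 3, Part 2.** Take losses $\frac12\|u-0.01x_i\|^2$, with independent uniform unit vectors $x_i\in\mathbb R^r$, and start at the origin. No gradient is clipped on $\{\mathcal E\le F\}$, so the instance is in the standard class. Each evaluation reveals one linear functional of one $x_i$.

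Given the transcript, the unrevealed components $x_i^\perp$ are independent and uniform on centered spheres in known subspaces. After $k\le r/2$ linearly independent measurements of $x_i$, the next one reveals expected squared length at most $1/(r-k)\le2/r$. At most $2Q/r$ records receive more than $r/2$ measurements. Hence
$$\mathbb E\sum_i\big(1-\|x_i^\perp\|^2\big)\le4Q/r.$$
If $Q\le nr/100$, then $\sum_i\|x_i^\perp\|^2\ge n/2$ with probability at least $0.92$.

Condition on such a transcript, and let $S=\sum_ix_i^\perp$. This vector is symmetric, with $\mathbb E\|S\|^2\ge n/2$ and $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. Paley–Zygmund gives $\|S\|^2\ge n/20$ with probability at least $0.27$.

For at least one of the equally likely values $\pm S$, the output is at distance at least $0.01\|S\|/n$ from the minimizer. So for $\alpha\le c/n$, the failure probability is at least $0.92\cdot0.135>0.1$.

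For the bound on $D$, make all the $x_i$ equal. A direction then reveals one functional of a single vector, and the same argument applies with $n=1$. $\square$

**Proof of Corollary 2.** Theorem 3 gives $KT\ge c_\varepsilon/\alpha$. This proves the first claim when $K>c_0r$, and the second when $q>1/2$.

When $K\le c_0r$, Theorem 1 gives
$$KT\ge\frac{cr}\alpha\Big(\frac1K+\frac{1-q}b\Big).$$
This completes the first claim, and proves the second when $q\le1/2$ and $K\le c_0r$.

In the remaining case, $q\le1/2$ and $K>c_0r$, so it suffices to show that $bT\ge c/\alpha$. Use the two one-dimensional losses $\frac12(u\mp0.01)^2$, starting from the origin. Compare the multiplicities $(n/2,n/2)$ and $(n/2+k,n/2-k)$, where $k=\lceil Cn\sqrt\alpha\rceil\le n/4$. Both datasets are in the standard class, and no point has excess loss at most $\alpha$ for both. The output laws must therefore be at total variation distance at least $0.8$.

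DP-AggZO depends on these datasets only through the two binomial counts in each batch. For $N\ge n/4$,
$$\chi^2\big(\mathrm{Bin}(N,q)\,\|\,\mathrm{Bin}(N+1,q)\big)=\frac q{(N+1)(1-q)}\le\frac{8q}n.$$
The Hellinger distance is a metric, and its square is at most $\chi^2$ and subadditive over products. The squared Hellinger distance between the two count sequences is thus at most $16qTk^2/n$. Since $\alpha\ge n^{-2}$, this is at most $CbT\alpha$. Total variation is at most the Hellinger distance, so $bT\ge c/\alpha$. $\square$
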